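# A VARIATIONAL PROOF OF ROBUST IMPROVEMENT IN ESTIMATION OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

Kubokawa and Srivastava (1999) showed that, under Stein's loss, the Stein–Dey–Srinivasan estimator improves on the James–Stein estimator in every elliptically contoured regression model with at least as many residual degrees of freedom as responses. We give a short proof that needs no Stein–Haff identity, no differentiation and no earlier result for the normal model. It rests on the fact that principal components maximize the projected sum of squares. The improvement is strict when the dimension is at least two and the risks are finite.

*AMS subject classifications.* Primary 62H12; secondary 62C15.

*Key words and phrases.* Elliptically contoured distribution, covariance matrix, Stein's loss, principal components, maximum principle.

## 1. Introduction.

Let the $N\times p$ response matrix $y$ follow the regression model

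$$y=A\beta+e, \tag{1.1}$$

with a known $N\times m$ design matrix $A$ of rank $m$ and an unknown coefficient matrix $\beta$. In the *elliptically contoured distribution* (ECD) model, the density of $e$ is

$$|\Sigma|^{-N/2}f(\operatorname{tr}\Sigma^{-1}e^te), \tag{1.2}$$

where both the positive-definite matrix $\Sigma$ and the function $f\ge0$ are unknown. We assume $n=N-m\ge p$, so that the residual covariance matrix is almost surely nonsingular.

For normal errors, James and Stein (1961) constructed a minimax estimator of $\Sigma$ from a triangular factorization. Stein (1977) and Dey and Srinivasan (1985) improved on it by attaching the same weights to the sample eigenvalues. Theorem 1 of Kubokawa and Srivastava (1999) states that this improvement holds for every $f$.

The proofs known to us all integrate by parts to obtain a risk formula containing the reciprocals of the sample eigenvalue gaps. Kubokawa and Srivastava extend the identity of Stein (1977) and Haff (1979) to the ECD model and combine it with the derivatives of the spectral decomposition. In the normal case, Sheena (1995) derives the risk formula directly for orthogonally invariant estimators, and Tsukuma (2016) gives a compact dominance proof from that formula. One can also pass from the ECD model to the normal model by the radial representation of elliptical laws [Cambanis, Huang and Simons (1981)], because the loss difference is homogeneous in the residuals. This shortcut, however, leaves the normal theorem and its risk formula to be proved.

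In this paper we prove the theorem without such a formula, treating all $f$ at once. The two estimators are the same linear combination of two families of projections, one given by Gram–Schmidt orthogonalization and the other by principal components. Corresponding projections are then compared by the maximum principle of Fan (1949), which in this setting goes back to Eckart and Young (1936).

The devices used in the comparison are familiar. Deleting one vector to remove dependence is standard in the study of spectral methods [see Chen, Chi, Fan and Ma (2021)], and the last step is the sign argument of the Neyman–Pearson lemma. Our key inequality also has a counterpart in reduced-rank regression, where Mukherjee, Chen, Wang and Zhu (2015) show, by differentiating the singular value decomposition, that the degrees of freedom are at least the number of free parameters. We have not found the present argument in the literature.

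## 2. Main results.

Let $S$ be the matrix of residual sums of squares and products. Write $S=TT^t=HLH^t$, where $T$ is lower triangular with positive diagonal, $H$ is orthogonal and $L=\operatorname{diag}(l_1,\dots,l_p)$ with $l_1\ge\dots\ge l_p$. Put $d_i=(n+p+1-2i)^{-1}$ and $D=\operatorname{diag}(d_1,\dots,d_p)$, so that $d_1<\dots<d_p$. The usual, James–Stein and Stein–Dey–Srinivasan estimators are

$$\hat\Sigma^{UB}=n^{-1}S,\qquad \hat\Sigma^{JS}=TDT^t,\qquad \hat\Sigma^{SDS}=HL^{1/2}DL^{1/2}H^t .$$

They coincide for $p=1$, so we take $p\ge2$. The risk $R(\hat\Sigma)\in[0,\infty]$ is the expectation of Stein's loss

$$\mathcal L(\hat\Sigma)=\operatorname{tr}\hat\Sigma\Sigma^{-1}-\log|\hat\Sigma\Sigma^{-1}|-p .$$

Rotating the rows of $y$ and integrating out the $m$ rows that carry the mean gives $S=z^tz$, where the $n\times p$ matrix $z$ has density

$$|\Sigma|^{-n/2}g(\operatorname{tr}\Sigma^{-1}z^tz),\qquad g(s)=\int_{\mathbb R^{mp}}f(s+\|v\|^2)\,dv. \tag{2.1}$$

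Here $\|\cdot\|$ is the Euclidean norm of a vector or matrix. Thus, for any square $C$ with $CC^t=\Sigma$, we may write $z=wC^t$, where $w$ has density $g(\|w\|^2)$. Let $c=E[w_{11}^2]\in(0,\infty]$.

We denote the *columns* of $z$ by $z_1,\dots,z_p$. Since $z$ has a density, almost surely $z_1^tz_p\ne0$ and every matrix formed from a subset of the columns has distinct positive singular values. Indeed, each exception lies in the zero set of a nonzero polynomial. We discard these null events.

By a projection we mean an orthogonal projection in $\mathbb R^n$. For $0\le k\le p$, define

- $P_k$, the projection onto the span of $z_1,\dots,z_k$;
- $Q_k$, the projection onto the span of the $k$ leading eigenvectors of $zz^t$.

When $c<\infty$, the expectations

$$a_k=E[\operatorname{tr}\Sigma^{-1}z^tP_kz],\qquad b_k=E[\operatorname{tr}\Sigma^{-1}z^tQ_kz]$$

are finite, being at most $E[\operatorname{tr}\Sigma^{-1}S]=npc$.

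We record two elementary facts, whose proofs are in the Appendix.

**LEMMA 1.** (a) *Let $M$ have $n$ rows, and suppose that the $k$th largest eigenvalue of $MM^t$ exceeds the $(k+1)$th. Among projections $\Pi$ of rank $k$, the unique maximizer of $\|\Pi M\|^2$ is the projection onto the span of the $k$ leading eigenvectors of $MM^t$.*

(b) *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $c<\infty$. If a projection $\Pi$ of rank $k$ is a measurable function of the columns other than $z_j$, then $E\|\Pi z_j\|^2=kc\sigma_j$.*

The whole difficulty of the theorem lies in the next inequality.

**LEMMA 2.** *If $c<\infty$ and $1\le k<p\le n$, then $b_k>a_k$ for every $\Sigma$.*

PROOF. Write $z=wC^t$, so that $a_k=E\|P_kw\|^2$ and $b_k=E\|Q_kw\|^2$. If $C$ is chosen lower triangular, the first $k$ columns of $z$ and of $w$ have the same span. Hence $a_k$ does not depend on $\Sigma$. If instead $C=\Gamma\Lambda^{1/2}$, where $\Sigma=\Gamma\Lambda\Gamma^t$ is a spectral decomposition, then $zz^t=w\Lambda w^t$. Hence $b_k$ depends on $\Sigma$ only through its eigenvalues. We may therefore assume that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$.

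Write $P=P_k$ and $Q=Q_k$. Then

$$b_k-a_k=\sum_{j=1}^p\frac{\delta_j}{\sigma_j},\qquad \delta_j=E\|Qz_j\|^2-E\|Pz_j\|^2 .$$

We make three observations.

(i) *For $j\le k$, $\delta_j\le0$.* This holds because $Pz_j=z_j$.

(ii) *For $j>k$, $\delta_j\ge0$.* Let $Q'$ be the projection onto the span of the $k$ leading eigenvectors of $\sum_{i\ne j}z_iz_i^t$. Applying Lemma 1(a) to $z$, and to $z$ with its $j$th column deleted, gives

$$\sum_i\|Qz_i\|^2\ge\sum_i\|Q'z_i\|^2,\qquad \sum_{i\ne j}\|Qz_i\|^2\le\sum_{i\ne j}\|Q'z_i\|^2 .$$

By subtraction, $\|Qz_j\|^2\ge\|Q'z_j\|^2$. Neither $Q'$ nor $P$ involves $z_j$, so $E\|Q'z_j\|^2=E\|Pz_j\|^2$ by Lemma 1(b).

(iii) *$\sum_j\delta_j>0$.* By Lemma 1(a), $\|Qz\|^2>\|Pz\|^2$ unless $P=Q$. If $P=Q$, the span of $z_1,\dots,z_k$ is invariant under $zz^t$, so it contains $zz^tz_1=\sum_i(z_i^tz_1)z_i$. By linear independence this forces $z_p^tz_1=0$, which is a null event.

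By (i), (ii) and the ordering of the $\sigma_j$, we have $\delta_j/\sigma_j\ge\delta_j/\sigma_k$ for every $j$. Hence (iii) yields

$$b_k-a_k\ge\frac1{\sigma_k}\sum_{j=1}^p\delta_j>0. \qquad\square$$

**THEOREM 1.** *In the model (1.1)–(1.2) with $n\ge p\ge2$,*

$$R(\hat\Sigma^{SDS})\le R(\hat\Sigma^{JS})$$

*for every $\beta$, $\Sigma$ and $f$. The inequality is strict whenever either risk is finite.*

PROOF. The matrices $V=z(T^t)^{-1}$ and $U=zHL^{-1/2}$ have orthonormal columns, and their first $k$ columns span the ranges of $P_k$ and $Q_k$, respectively. Since $z^tV=T$ and $z^tU=HL^{1/2}$,

$$\hat\Sigma^{JS}=\sum_{k=1}^pd_k\,z^t(P_k-P_{k-1})z,\qquad \hat\Sigma^{SDS}=\sum_{k=1}^pd_k\,z^t(Q_k-Q_{k-1})z. \tag{2.2}$$

Both estimators have determinant $|D||S|$. Also $P_0=Q_0$ and $P_p=Q_p$, so summation by parts gives

$$\mathcal L(\hat\Sigma^{JS})-\mathcal L(\hat\Sigma^{SDS})=\sum_{k=1}^{p-1}(d_{k+1}-d_k)\operatorname{tr}\Sigma^{-1}z^t(Q_k-P_k)z. \tag{2.3}$$

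If $c<\infty$, it follows that

$$R(\hat\Sigma^{JS})=R(\hat\Sigma^{SDS})+\sum_{k=1}^{p-1}(d_{k+1}-d_k)(b_k-a_k),$$

and the last sum is finite and positive by Lemma 2.

If $c=\infty$, both risks are infinite. Indeed, each estimator is at least $d_1S$ in the positive semidefinite order, and $x-\log x-1\ge x/2-\log2$ for $x>0$. Each loss is therefore at least $\tfrac12d_1\operatorname{tr}\Sigma^{-1}S-p\log2$, which has infinite mean. $\square$

The improvement of $\hat\Sigma^{JS}$ on $\hat\Sigma^{UB}$, which is the first part of Proposition 1 of Kubokawa and Srivastava (1999), follows from the same representation.

**PROPOSITION 1.** *If $n\ge p\ge2$ and $c<\infty$, then $R(\hat\Sigma^{UB})=R(\hat\Sigma^{JS})+\sum_i\log(nd_i)$, and the sum is positive.*

PROOF. We may compute $a_k$ at $\Sigma=I_p$. Each of the first $k$ columns contributes $nc$, and each remaining column contributes $kc$ by Lemma 1(b). Thus $a_k=ck(n+p-k)$ and $a_k-a_{k-1}=c/d_k$. By (2.2),

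$$E[\operatorname{tr}\Sigma^{-1}\hat\Sigma^{JS}]=pc=E[\operatorname{tr}\Sigma^{-1}\hat\Sigma^{UB}].$$

The logarithmic terms of the losses differ by $\sum_i\log(nd_i)$. This is positive by the arithmetic–geometric mean inequality, because the numbers $1/d_i$ are distinct and have mean $n$. $\square$

The proof of Theorem 1 uses only that $0<d_1<\dots<d_p$, so the theorem holds for any such weights. When $c<\infty$, it also holds for estimation of the covariance matrix $\Sigma^*=E[n^{-1}S]=c\Sigma$, since replacing $\Sigma$ by $\Sigma^*$ in the loss divides (2.3) by $c$. Our argument does not produce the exact expression for the risk difference in terms of eigenvalue gaps that the Stein–Haff identity provides.

## APPENDIX

PROOF OF LEMMA 1. (a) Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $MM^t$, with orthonormal eigenvectors $u_1,\dots,u_n$. The numbers $r_i=\|\Pi u_i\|^2$ lie in $[0,1]$ and sum to $k$, and $\|\Pi M\|^2=\sum_i\lambda_ir_i$. For any $\lambda$ with $\lambda_{k+1}<\lambda<\lambda_k$,

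$$\sum_{i\le k}\lambda_i-\|\Pi M\|^2=\sum_{i\le k}(\lambda_i-\lambda)(1-r_i)+\sum_{i>k}(\lambda-\lambda_i)r_i\ge0 .$$

Equality holds exactly when $\Pi u_i=u_i$ for all $i\le k$.

(b) For diagonal $\Sigma$, the density (2.1) involves $z_j$ only through $\|z_j\|$. Given the other columns, $\Pi$ is therefore fixed and $z_j$ is spherically distributed. Hence $E\|\Pi z_j\|^2=(k/n)E\|z_j\|^2=kc\sigma_j$. $\square$

## REFERENCES

CAMBANIS, S., HUANG, S. and SIMONS, G. (1981). On the theory of elliptically contoured distributions. *J. Multivariate Anal.* **11** 368–385.

CHEN, Y., CHI, Y., FAN, J. and MA, C. (2021). Spectral methods for data science: A statistical perspective. *Found. Trends Mach. Learn.* **14** 566–806.

DEY, D. K. and SRINIVASAN, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* **13** 1581–1591.

ECKART, C. and YOUNG, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika* **1** 211–218.

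FAN, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Nat. Acad. Sci. U.S.A.* **35** 652–655.

HAFF, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379. Univ. California Press, Berkeley.

KUBOKAWA, T. and SRIVASTAVA, M. S. (1999). Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. *Ann. Statist.* **27** 600–609.

MUKHERJEE, A., CHEN, K., WANG, N. and ZHU, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. *Biometrika* **102** 457–477.

SHEENA, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.* **25** 35–48.

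STEIN, C. (1977). Lectures on the theory of estimation of many parameters. In *Studies in the Statistical Theory of Estimation I* (I. A. Ibragimov and M. S. Nikulin, eds.). *Proceedings of Scientific Seminars of the Steklov Institute, Leningrad Division* **74** 4–65. (In Russian.)

TSUKUMA, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. *J. Multivariate Anal.* **148** 1–17. arXiv:1506.00748.
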